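\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\allowdisplaybreaks

\title{Controller Order for Coordinated Output Regulation under Jointly Connected Switching Topologies:\\ Matching Linear Bounds for Continuous Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how many controller states are needed for coordinated output regulation of heterogeneous linear agents when the network is only uniformly jointly connected. The graphs are directed, they switch with a dwell time, and their nonzero weights range over a nondegenerate interval. Each agent senses its neighbors through one weighted sum of relative outputs. We call an agent blind if it has an exponentially unstable mode that its local sensor cannot observe. Suppose that the agent models come from a finite catalog, that each admits a regulating feedback from its observable state, and that the exosystems are not exponentially unstable. Then, with $h$ blind agents, the minimal controller order is $\Theta(1+h)$, whatever the total number of agents. The lower bound holds for every deterministic protocol with locally Lipschitz flows and continuous clock-driven resets, including nonlinear, adaptive and time-varying ones. It persists when the agents know their current weights and send messages of any dimension. Its proof uses Gromov's waist inequality. The upper bound is attained by an observer-based protocol that uses a common clock, the network size and the switching bounds. It restricts neither the degree of instability nor the fraction of time during which the graph is disconnected.
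\end{abstract}

\noindent\textbf{Keywords:} Heterogeneous linear systems; Coordinated output regulation; Jointly connected topology; Controller order; Fundamental limitations

\section{Introduction}

Distributed controllers are attractive because the controller of one agent need not become more complex as the group becomes larger. For single integrators this remains true on very unreliable networks. A memoryless rule achieves consensus as soon as the union of the graphs over each time window of a fixed length has a spanning tree \cite{JLM,RB}. This condition is known as uniform joint connectivity.

Much effort has gone into extending this result to general linear agents, and the resulting designs mostly restrict either the agents or the network. Joint connectivity is allowed in \cite{SS,WSA,SH}, where the dynamics to be synchronized are not exponentially unstable. Recently, Chen, Liu and Huang \cite{CLH} treated exponentially unstable agents on undirected follower graphs, provided that the instability is below a threshold determined by the topology. Arbitrarily unstable heterogeneous agents with relative output measurements are handled on fixed graphs by Grip et al.\ \cite{Grip}. Meng, Yang, Dimarogonas and Johansson \cite{Meng} extend that design to coordinated output regulation under switching. Their controller order does not depend on the number of agents, but the instantaneous graph must have a spanning tree for a large enough fraction of the time. Recurrent instantaneous connectivity is also used in \cite{CMI,KLS}. The state of one unstable plant can be estimated over jointly connected graphs \cite{Mitra}. In that problem, however, the dimension of the unknown does not grow with the network. On the negative side, performance limits of linear local feedback on large fixed networks are derived in \cite{Bamieh,Tegling}. None of these works decides whether the trade-off between instability and connectivity belongs to the problem or only to the available designs.

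In this paper we answer that question for the agent model and the measurements of \cite{Meng}. We consider directed, uniformly jointly connected networks with a dwell time, whose nonzero weights may take any value in a given nondegenerate interval. The decisive quantity is the number $h$ of \emph{blind} agents, which have an exponentially unstable mode that is unobservable from their local measurement. There are two contributions.

The first and main one is a lower bound. For agent models from a finite catalog, every successful protocol has order at least $c_1h-c_2$ at half of the blind agents or more, where $c_1>0$ and $c_2$ do not depend on the size of the network. This holds for all deterministic protocols with locally Lipschitz flows and continuous clock-driven resets, and for an arbitrarily weak exponential instability. No choice of high gains, adaptation laws or messages in this class can keep the order bounded as $h$ grows. In particular, the goal of scale-free design \cite{NLSS}, one protocol for networks of all sizes, cannot be reached in this class for blind agents. We know of no earlier lower bound of this kind for nonlinear protocols. The closest arguments that we know concern streaming algorithms. Memory lower bounds for linear regression with random data are proved in \cite{SSV}, and the Borsuk--Ulam theorem is used in \cite{AY} to bound the memory of continuous algorithms. Our topological tool is Gromov's waist inequality \cite{Gromov,Klartag}.

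The second contribution is a matching design. Under a solvability assumption on the individual agents, and for exosystems that are not exponentially unstable, it has order $O(h)$ at the blind agents and bounded order at the others. With arbitrary exosystems the order is $O(n)$ for $n$ agents. The agents may be arbitrarily unstable and the graph may be disconnected at every instant. The design uses a common clock, the network size and the switching bounds. For comparison, we also show that bounded order suffices if an instantaneous spanning tree appears in every time window. Hence the connectivity assumption of \cite{Meng} can be weakened to joint connectivity, and for these weighted networks the price is a linear growth of the order.

Sections~\ref{sec:net} and~\ref{sec:prob} describe the networks, the agents and the protocols. Section~\ref{sec:low} proves the lower bound. Section~\ref{sec:up} develops the design and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:case} treats two special cases, and Section~\ref{sec:con} concludes.

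\section{Network Model}\label{sec:net}

The followers are $1,\dots,n$ and the leader is node $0$. The weight $a_{ij}(t)\ge0$ is positive when $j$ is a neighbor of $i$ at time $t$. We then say that $i$ \emph{listens} to $j$, and the graph has an edge from $j$ to $i$. We set $a_{ii}=a_{0j}=0$. The grounded Laplacian $L(t)=[l_{ij}(t)]\in\R^{n\times n}$ has entries $l_{ii}=\sum_{j=0}^na_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$.

A graph is \emph{rooted} if every follower can be reached from node $0$ by a directed path. The grounded Laplacian of a rooted graph is nonsingular. Indeed, extend a null vector by the value $0$ at the leader. Its largest modulus propagates backwards along a path from the leader, and is therefore zero.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mathbf e_k$ for the $k$th unit vector. For a vector with one block $\xi_i$ per agent, $\|\xi\|=\max_i|\xi_i|$, and $\|\cdot\|$ also denotes the induced norm. Signals are right continuous.

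\section{Problem Formulation}\label{sec:prob}

\subsection{Agent Dynamics}

As in \cite{Meng}, the agents, their individual exosystems and the group exosystem are
\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_iu_i,\qquad \dot\omega_i=S_i\omega_i,\qquad \dot x_0=A_0x_0 .
\end{equation}
Agent $i$ has the local and relative measurements
\begin{equation}\label{eq:meas}
y_{si}=C_{si}x_i+C_{wi}\omega_i,\qquad \zeta_i=\sum_{j=0}^na_{ij}(t)(y_{di}-y_{dj}),
\end{equation}
where $y_{di}=C_{di}x_i$ and $y_{d0}=C_0x_0$. Its regulation error is
\[
e_i=D_{si}x_i+D_{wi}\omega_i+D_0x_0 .
\]
The tuple of matrices indexed by $i$ is the \emph{type} of agent $i$. To compare networks of different sizes, we fix $(A_0,C_0,D_0)$ and a finite catalog from which all types are taken.

\begin{definition}
Agent $i$ is \emph{blind} if $(A_i,C_{si})$ has an unobservable eigenvalue with positive real part. The number of blind agents is denoted by $h$.
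\end{definition}

\subsection{Control Architecture}\label{sec:arch}

To make the lower bound strong, we give the controllers more information than usual. Let $o_i=(y_{si},\zeta_i,a_{i0},\dots,a_{in})$. The controller of agent $i$ has a state $z_i\in\R^{m_i}$, and $m_i$ is its \emph{order}. It sends a message $\eta_i$ of any finite dimension and has access to
\[
\iota_i=(o_i,a_{i1}\eta_1,\dots,a_{in}\eta_n).
\]
Thus it knows its current weights and receives the message of each neighbor separately. A \emph{protocol} consists of initial values $z_i(0)$, a locally finite set of positive clock instants, and laws
\begin{subequations}\label{eq:prot}
\begin{gather}
\eta_i=\mathsf h_i(t,z_i,o_i),\qquad \dot z_i=\mathsf f_i(t,z_i,\iota_i),\qquad u_i=\mathsf k_i(t,z_i,\iota_i),\\
z_i(t)=\mathsf g_i\bigl(t,z_i(t^-),\iota_i(t^-)\bigr)\quad\text{at the clock instants.}
\end{gather}
\end{subequations}
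The maps $\mathsf g_i(t,\cdot,\cdot)$ are continuous. Between clock instants, $\mathsf f_i,\mathsf k_i,\mathsf h_i$ are continuous up to the endpoints and locally Lipschitz in the arguments other than $t$. They may differ among the agents and may depend on $n$ and on all the model data.

A protocol is \emph{diffusive} if $\eta_i$ depends only on $z_i$, and agent $i$ uses only $y_{si}$, $\zeta_i$ and
\[
\widehat\zeta_i=\sum_{j=0}^na_{ij}(t)(\eta_i-\eta_j)=\sum_{j=1}^nl_{ij}(t)\eta_j,\qquad \eta_0=0 .
\]
This is the information structure of \cite{Meng}. Our designs will be diffusive.

\subsection{Switching Topologies}

Fix constants $0<\underline a<\overline a$ and $0<\tau\le T$.

\begin{definition}\label{def:J}
A network belongs to the class $\mathbb J$ if
\begin{itemize}
\item[(i)] $a_{ij}(t)\in\{0\}\cup[\underline a,\overline a]$ for all $i,j,t$;
\item[(ii)] the weights are constant on the intervals of a partition of $[0,\infty)$ into half-open intervals of length at least $\tau$;
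\item[(iii)] for every $t\ge0$, the union of the graphs active in $[t,t+T]$ is rooted.
\end{itemize}
It belongs to the \emph{frequently connected} subclass $\mathbb F$ if, in addition, a rooted graph is active at some instant of every $[t,t+T]$.
\end{definition}

A \emph{quiet interval} is an interval $[s,s+\tau)$ on which the weights are constant. Let $T_b\ge T+2\tau$ be an integer multiple of $\tau$, and call the intervals $[kT_b,(k+1)T_b)$ \emph{blocks}. Every instant lies in a quiet interval. Applying (iii) at $t=kT_b+\tau$, and selecting one quiet interval for each edge of a spanning tree, we see that
\begin{equation}\label{eq:block}
\text{every block contains a family of at most $n$ quiet intervals with a rooted union graph.}
\end{equation}
For networks in $\mathbb F$, one quiet interval suffices.

\subsection{Control Objective}

A protocol \emph{solves the problem} on a class of networks if the following holds for every network in the class and every initial state of \eqref{eq:plant}. The solution exists on $[0,\infty)$ and $e_i(t)\to0$ for all $i$. Moreover, if the exosystems start at zero, then $x_i(t)\to0$ for all $i$. The last condition is the usual stability requirement of output regulation \cite{Francis}, imposed only on the plant.

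The state $X_i=\col(x_i,\omega_i,x_0)$ has the system matrix $\mathbf A_i=\diag(A_i,S_i,A_0)$. Write $y_{si}=\mathbf C_{si}X_i$ and $y_{di}-y_{d0}=\mathbf C_{di}X_i$. The following assumptions are used only for the upper bound.

\begin{assumption}\label{as:reg}
For each type there are $F_i,\Pi_i,\Gamma_i$ such that $A_i+B_iF_i$ is Hurwitz,
\[
\Pi_i\diag(S_i,A_0)=A_i\Pi_i+B_i\Gamma_i,\qquad D_{si}\Pi_i+[\,D_{wi}\ \ D_0\,]=0,
\]
and $\mathbf F_i=[\,F_i\ \ \Gamma_i-F_i\Pi_i\,]$ vanishes on the unobservable subspace of $(\mathbf A_i,\col(\mathbf C_{si},\mathbf C_{di}))$.
\end{assumption}

\begin{assumption}\label{as:exo}
The matrices $A_0$ and $S_i$ have no eigenvalue with positive real part.
\end{assumption}

Assumption~\ref{as:reg} asks for a regulating feedback that uses only what the agent could observe with a permanent link to the leader. A feedback of this form is also the starting point of \cite{Grip,Meng}.

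\begin{remark}\label{rem:dwell}
Condition (ii) of Definition~\ref{def:J} cannot simply be deleted. Take $x_0=0$, $T\ge2\pi$, and two harmonic oscillators without local sensors, with free outputs $y_{d1}=\sin t$ and $y_{d2}=\cos t$. Let agent $1$ listen to nodes $0$ and $2$ only near the instants at which $y_{d2}=2y_{d1}$, with $a_{10}/a_{12}=(y_{d2}-y_{d1})/y_{d1}$. Treat agent $2$ symmetrically. Then (i) and (iii) can be met, while this free motion contributes nothing to $\zeta_1$ or $\zeta_2$. It can be added to any closed-loop solution, so no protocol succeeds.
\end{remark}

\section{Lower Bound on the Controller Order}\label{sec:low}

A relative measurement is a linear equation for the unknown amplitudes of the unstable modes, and its coefficients are the weights. We construct a network in which the equation must be stored before it can be combined with the other equations. A memory of low dimension confuses a large connected family of equations. The solutions of these equations fill a cube, so the amplitudes remain uncertain.

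\subsection{Connected Fibers of Continuous Maps}

We use the Gaussian waist inequality of Gromov \cite{Gromov}, as stated and proved in \cite[Theorem~1.1]{Klartag}.

\begin{lemma}[Gromov]\label{lem:waist}
Let $1\le k'\le k$ and let $f:\R^k\to\R^{k'}$ be continuous. Let $g$ and $g'$ be standard Gaussian vectors in $\R^k$ and $\R^{k'}$. There is $y\in\R^{k'}$ such that
\[
\Pr\{\operatorname{dist}(g,f^{-1}(y))\le r\}\ge\Pr\{|g'|\le r\}\qquad\text{for all }r>0 .
\]
\end{lemma}

\begin{lemma}\label{lem:fiber}
Let $M\ge1$, $k\ge150M$, and let $\mathcal F:[-1,1]^k\to\R^M$ be continuous. There is a nonempty compact connected set $Z$ on which $\mathcal F$ is constant and such that, for $\sigma$ uniformly distributed on $\{-1,1\}^k$,
\[
\Pr\Bigl\{\max_{v\in Z}\sigma\T v<k/4\Bigr\}\le2e^{-k/128}.
\]
\end{lemma}

\begin{proof}
By the monotone--light factorization \cite[Ch.~VIII]{Whyburn}, the connected components of the fibers of $\mathcal F$ are the points of a compact metrizable quotient $Y$ of the cube, and the induced map $Y\to\R^M$ has totally disconnected fibers. These fibers are compact, hence zero-dimensional. A closed map with zero-dimensional fibers does not lower dimension \cite[Theorem~VI~7]{HW}, so $\dim Y\le M$. A compact metric space of dimension at most $M$ embeds in $\R^{2M+1}$ \cite[Theorem~V~2]{HW}. With $k'=2M+1\le k/50$, we obtain a continuous map $\mathcal F':[-1,1]^k\to\R^{k'}$ whose nonempty fibers are exactly the components of the fibers of $\mathcal F$.

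Let $\pi$ be the nearest-point projection of $\R^k$ onto the cube. It is $1$-Lipschitz. Apply Lemma~\ref{lem:waist} to $\mathcal F'\circ\pi$ with $r=\sqrt k/4$. This gives a fiber $Z$ of $\mathcal F'$ with
\[
\Pr\{\operatorname{dist}(\pi(g),Z)>\sqrt k/4\}\le\Pr\{|g'|^2>k/16\}\le2^{k'/2}e^{-k/64}\le e^{-k/128},
\]
where we used $\mathbb E\,e^{|g'|^2/4}=2^{k'/2}$.

The sign vector $\sigma$ of $g$ is uniform, and $\sigma\T\pi(g)=\sum_l\min\{|g_l|,1\}$. The summands are independent, lie in $[0,1]$, and have mean $0.63\ldots>0.6$. By Hoeffding's inequality, $\Pr\{\sigma\T\pi(g)<k/2\}\le e^{-k/50}$. Outside these two events, some $v\in Z$ satisfies $\sigma\T v\ge k/2-\sqrt k\cdot\sqrt k/4=k/4$.
\end{proof}

\subsection{A Network of Chains}\label{sec:chains}

Fix a blind type, with matrices $A,B,C_s,C_d$ and state dimension $n_*$. Choose a unit vector $\psi_0$ with
\[
A\psi_0=\lambda\psi_0,\qquad C_s\psi_0=0,\qquad \alpha:=\operatorname{Re}\lambda>0,
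\]
taking $\psi_0$ real if $\lambda$ is real. Put $\psi(t)=\operatorname{Re}(e^{\lambda t}\psi_0)$. Then $\dot\psi=A\psi$, $C_s\psi=0$, and $|\psi(t)|\ge c_\psi e^{\alpha t}$ for some $c_\psi>0$. For nonreal $\lambda$, the last bound holds because the real and imaginary parts of $\psi_0$ are independent.

Let $K\ge2$ be even, let $m\ge0$ be an integer, and define
\begin{equation}\label{eq:const}
M=K(m+n_*),\quad J=1200M,\quad a_*=\frac{\overline a+\underline a}2,\quad \Delta=\frac{\overline a-\underline a}2,\quad \Lambda=\ln\frac{20\,\overline a}{\Delta}.
\end{equation}
Suppose that $JK$ agents of this type have order at most $m$. Label them $(j,k)$, where $j=1,\dots,J$ is the \emph{chain} and $k=1,\dots,K$ is the position. We call $(j,1)$ a head and $(j,K)$ a tail. Every remaining agent listens permanently to the leader with weight $a_*$, is heard by nobody, and starts at zero.

Divide time into \emph{rounds} of length $KT$, and each round into \emph{phases} $1,\dots,K$ of length $T$. Agent $(j,k)$ listens only in the phases that have the parity of $k$. In those phases:
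\begin{itemize}
\item if $k\ge2$, it listens to $(j,k-1)$ with weight $a_*$;
\item if $k=1$, it listens to the leader with weight $a_*$, and to each tail $(l,K)$, $l\ne j$, with weight $a_*+\Delta v^j_l$.
\end{itemize}
The vectors $v^j=(v^j_l)_{l\ne j}\in[-1,1]^{J-1}$ are constant during a round and may change between rounds. Every window $[t,t+T]$ meets an odd and an even phase, so all these networks belong to $\mathbb J$.

Let the exosystems start at zero, and let $x_{j,k}(0)=\theta_j\psi(0)$ for a vector $\theta\in\R^J$. Then
\begin{equation}\label{eq:split}
x_{j,k}=\theta_j\psi+\check x_{j,k},\qquad \dot{\check x}_{j,k}=A\check x_{j,k}+Bu_{j,k},\qquad \check x_{j,k}(0)=0 .
\end{equation}
Put $s_{j,k}=\col(z_{j,k},\check x_{j,k})$. Let $s_j\in\R^M$ collect these vectors along chain $j$, padded with zeros if necessary, and let $s=\col(s_1,\dots,s_J)$. The value $s(0)$ does not depend on $\theta$. Finally, define
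\[
\Omega_j(v,\theta)=a_*\theta_j+\sum_{l\ne j}(a_*+\Delta v_l)(\theta_j-\theta_l).
\]

\begin{lemma}\label{lem:chain}
Fix a round and the value of $s$ at its beginning. There are maps $\mathcal G_j$ such that, on every solution that exists throughout the round, the value of $s_j$ at its end is
\[
\mathcal G_j\bigl(v^j,\Omega_j(v^j,\theta)\bigr).
\]
Each $\mathcal G_j$ is continuous on the set of arguments that arise from such solutions.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, the local measurement of $(j,k)$ is $C_s\check x_{j,k}$. For $k\ge2$, the terms in $\theta$ cancel in the relative measurement. For a listening head they sum to $\Omega_j(v^j,\theta)C_d\psi$. Thus $\theta$ and the vectors $v^j$ enter the equations for $s$ only at the heads, and they enter at head $j$ only through $(v^j,\Omega_j(v^j,\theta))$.

Count a reset at the end of a phase as part of that phase. Call a signal \emph{determined} if it depends only on the value of $s$ at the beginning of the round. We claim that $s_{j,k}$ is determined during phases $1,\dots,k-1$. For $k=1$ there is nothing to prove. For $k\ge2$, the phases up to $k-1$ in which $(j,k)$ listens have index at most $k-2$. In them, the state of $(j,k-1)$ is determined by induction. So is its message, because it is not listening. This proves the claim.

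In particular, the states and messages of the tails are determined in the odd phases $1,3,\dots,K-1$, which are the only phases in which the heads listen. Hence $s_j$ obeys a closed system with determined inputs, determined initial value and the parameter $(v^j,\Omega_j(v^j,\theta))$. Its flows are locally Lipschitz, and it has finitely many continuous resets at fixed instants. The lemma follows from uniqueness and continuous dependence on parameters.
\end{proof}

\subsection{Divergence under Protocols of Low Order}

\begin{theorem}\label{thm:low}
Consider a blind type with $\alpha$ and $n_*$ as above, an even $K\ge2$, and any protocol \eqref{eq:prot} in which at least $1200K^2(m+n_*)$ agents of this type have order at most $m$. For every $\rho_0>0$ there are a network in $\mathbb J$ and an initial state, with zero exosystem states and $\max_i|x_i(0)|\le\rho_0$, for which the solution either escapes in finite time or satisfies
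\begin{equation}\label{eq:growth}
\max_i|x_i(t)|\ge\frac{c_\psi\rho_0}{4}\exp\Bigl[\Bigl(\alpha-\frac{\Lambda}{KT}\Bigr)t\Bigr],\qquad t=0,KT,2KT,\dots
\end{equation}
In particular, if $K>\Lambda/(\alpha T)$, the protocol does not solve the problem on $\mathbb J$.
\end{theorem}

\begin{proof}
We use the networks and initial states of Section~\ref{sec:chains}, with $\theta\in\mathcal Q_0=[-\rho_0,\rho_0]^J$. We may suppose that none of these solutions escapes in finite time. Let $\rho_\ell=\rho_0e^{-\Lambda\ell}$ and $s^0=s(0)$, and number the rounds $\ell=0,1,\dots$. We construct vectors $s^\ell$ and nested cubes $\mathcal Q_\ell=\theta^\ell+[-\rho_\ell,\rho_\ell]^J$ with two properties:
\begin{itemize}
\item[(a)] for every $\theta\in\mathcal Q_{\ell+1}$, some choice of weights in round $\ell$ takes $s$ from $s^\ell$ to $s^{\ell+1}$;
\item[(b)] if $\theta\in\mathcal Q_{\ell+1}$ and $s(\ell KT)=s^\ell$, then $|x_{1,1}(\ell KT)|\ge\rho_\ell|\psi(\ell KT)|/4$.
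\end{itemize}
Suppose that the construction has reached $\mathcal Q_\ell$ and $s^\ell$. By (a) for the earlier rounds, $s^\ell$ is reached at time $\ell KT$ for every $\theta\in\mathcal Q_\ell$, under weights that depend on $\theta$.

\emph{Step 1: equations that a chain cannot distinguish.}
Let $d_j(v)=\Omega_j(v,\mathbf e_j)$, so that $d_j(v)\ge a_*$. For $\varsigma=\pm1$ and $v\in[-1,1]^{J-1}$, define
\[
b_j^\varsigma(v)=\Omega_j(v,\theta^\ell)+\frac{\varsigma\rho_\ell}{2}\bigl(d_j(v)+a_*\bigr).
\]
This is the value of $\Omega_j(v,\cdot)$ at the point $\theta^\ell+\frac12\varsigma\rho_\ell(1+a_*/d_j(v))\mathbf e_j$, which lies in $\mathcal Q_\ell$. So the pair $(v,b_j^\varsigma(v))$ arises from an actual solution. By Lemma~\ref{lem:chain}, the map $v\mapsto\mathcal G_j(v,b_j^\varsigma(v))$ is defined and continuous on the whole cube. Since $J-1\ge150M$, Lemma~\ref{lem:fiber} provides a connected set $Z_j^\varsigma$ on which this map is constant.

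\emph{Step 2: one direction for all chains.}
For $\sigma\in\{-1,1\}^J$, let $\sigma_{-j}$ be $\sigma$ with its $j$th entry removed. We claim that some $\sigma$ satisfies $\sum_j\sigma_j=0$ and
\begin{equation}\label{eq:sigma}
\max_{v\in Z_j^\varsigma}\sigma_{-j}\T v\ge\frac{J-1}4,\qquad
\min_{v\in Z_j^\varsigma}\sigma_{-j}\T v\le-\frac{J-1}4\qquad\text{for all }j,\varsigma .
\end{equation}
For a uniform $\sigma$, \eqref{eq:sigma} fails with probability at most $8Je^{-(J-1)/128}$. This is less than $1/(J+1)$, because $J\ge2400$. Since $J$ is even, zero is the most likely of the $J+1$ values of $\sum_j\sigma_j$, and it has probability at least $1/(J+1)$. The claim follows.

The vector $-\sigma$ has the same properties, so we are free to choose the sign. At time $\ell KT$, the number $\theta^\circ=-\psi\T\check x_{1,1}/|\psi|^2$ is fixed by $s^\ell$. Choose the sign so that $\sigma_1(\theta_1^\ell-\theta^\circ)\ge0$.

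\emph{Step 3: the next cube.}
Set $\theta^{\ell+1}=\theta^\ell+\rho_\ell\sigma/2$. Let $s_j^{\ell+1}$ be the constant value of $\mathcal G_j(v,b_j^{\sigma_j}(v))$ on $Z_j^{\sigma_j}$. Since $\rho_{\ell+1}<\rho_\ell/40$, we have $\mathcal Q_{\ell+1}\subset\mathcal Q_\ell$, and $|\theta_1-\theta^\circ|\ge\rho_\ell/4$ on $\mathcal Q_{\ell+1}$. Projecting \eqref{eq:split} onto $\psi$ gives (b).

For (a), let $\theta=\theta^{\ell+1}+\tilde\theta\in\mathcal Q_{\ell+1}$. Because $\sum_{l\ne j}\sigma_l=-\sigma_j$,
\[
\Omega_j(v,\sigma)=\sigma_j\bigl(d_j(v)+a_*\bigr)-\Delta\,\sigma_{-j}\T v .
\]
Consequently,
\begin{equation}\label{eq:ivt}
\Omega_j(v,\theta)-b_j^{\sigma_j}(v)=-\frac{\Delta\rho_\ell}{2}\,\sigma_{-j}\T v+\Omega_j(v,\tilde\theta),
\end{equation}
where, by \eqref{eq:const},
\[
|\Omega_j(v,\tilde\theta)|\le2J\,\overline a\,\rho_{\ell+1}=\frac{J\Delta\rho_\ell}{10}<\frac{(J-1)\Delta\rho_\ell}{8}.
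\]
By \eqref{eq:sigma}, the continuous function \eqref{eq:ivt} takes both signs on the connected set $Z_j^{\sigma_j}$. It therefore vanishes at some $v^j\in Z_j^{\sigma_j}$. With these weights in round $\ell$, Lemma~\ref{lem:chain} shows that every chain $j$ ends at $s_j^{\ell+1}$. This proves (a) and completes the construction.

Finally, let $\theta$ be the common point of the cubes $\mathcal Q_\ell$, and choose the weights of each round by (a). This defines one network and one initial state with $s(\ell KT)=s^\ell$ for all $\ell$. Property (b) gives \eqref{eq:growth}.
\end{proof}

\begin{remark}\label{rem:scope}
In these networks the edge set alternates periodically between two fixed patterns. Only the weights depend on the protocol, and their range may be arbitrarily narrow. The proof does use directed edges, a continuum of weights, the summed measurement \eqref{eq:meas}, and continuity of a deterministic protocol. It makes no claim for a known finite set of graphs, or for discontinuous resets, which can pack many real numbers into one.
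\end{remark}

\section{Coordinated Output Regulation with an Observer of Linear Order}\label{sec:up}

Assumption~\ref{as:reg} holds throughout this section. Let $\mathcal B$ be the set of blind agents if Assumption~\ref{as:exo} holds, and the set of all agents otherwise. Put $\bar h=|\mathcal B|$. Constants denoted by $C$ may change from line to line. They may depend on $n$, the model data, the switching bounds and the clock periods, but not on the particular network or solution. They do not depend on the small parameters $\varepsilon_c,\varepsilon_u$ unless this is indicated.

\subsection{Redundant Modes}

As in \cite{Grip,Meng}, we first remove the modes that no measurement reveals. Let $\bar x_i$ be the class of $X_i$ modulo the unobservable subspace in Assumption~\ref{as:reg}. Then
\[
\dot{\bar x}_i=\bar A_i\bar x_i+\bar B_iu_i,\quad y_{si}=\bar C_{si}\bar x_i,\quad \zeta_i=\sum_{j=1}^nl_{ij}\bar C_{dj}\bar x_j,\quad \mathbf F_iX_i=\bar F_i\bar x_i,
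\]
and $(\bar A_i,\col(\bar C_{si},\bar C_{di}))$ is observable.

Choose $\Xi_i$ so that $H_i=\bar A_i-\Xi_i\bar C_{si}$ is Hurwitz modulo the unobservable subspace of $(\bar A_i,\bar C_{si})$. Let $Q_i$ be the spectral projection of $H_i$ for the closed right half-plane. Its range lies in that unobservable subspace, where $H_i=\bar A_i$ and $\bar C_{si}=0$. Hence the function $t\mapsto\bar C_{di}e^{H_it}x$ determines $x\in\operatorname{im}Q_i$.

If $i\notin\mathcal B$, then $H_i$ has no eigenvalue with positive real part. Such an eigenvalue would be unobservable for $(\mathbf A_i,\mathbf C_{si})$. By Assumption~\ref{as:exo}, its eigenvector would have zero exosystem components, and the agent would be blind.

\subsection{A Common Error Model}

The next step is a version of the pseudo-identical transformation of \cite{Grip,Meng}. Let $\mathcal Y$ be the span of the functions $t\mapsto\bar C_{di}e^{H_it}Q_ix$, over all $x$ and all types in the catalog. Let $\mathcal A$ be differentiation on $\mathcal Y$, and let $\mathcal C$ be evaluation at $t=0$. The pair $(\mathcal A,\mathcal C)$ is observable. Choose coordinates in which
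\[
\mathcal A=\diag(\mathcal A_c,\mathcal A_u),\qquad \mathcal C=[\,\mathcal C_c\ \ \mathcal C_u\,],
\]
where the spectrum of $\mathcal A_c$ lies on the imaginary axis and that of $\mathcal A_u$ in the open right half-plane. Superscripts $c$ and $u$ denote the corresponding components. The sizes $d$ of $\mathcal A$ and $d_u$ of $\mathcal A_u$ do not depend on $n$.

Let $U_ix\in\mathcal Y$ be the function $t\mapsto\bar C_{di}e^{H_it}Q_ix$. Then $U_iH_i=\mathcal AU_i$ and $\mathcal CU_i=\bar C_{di}Q_i$. Since $U_i$ is injective on $\operatorname{im}Q_i$, there is a matrix $E_i$ with $E_iU_i=Q_i$ and $Q_iE_i=E_i$.

The clock instants are the multiples of a sampling period $\delta$, where $\tau/\delta\ge2$ is an integer. Between them, agent $i$ runs
\begin{equation}\label{eq:obs}
\dot{\hat x}_i=\bar A_i\hat x_i+\bar B_iu_i+\Xi_i(y_{si}-\bar C_{si}\hat x_i),\qquad \dot w_i=\mathcal Aw_i,\qquad u_i=\bar F_i\hat x_i,
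\end{equation}
with $\hat x_i(0)=0$ and $w_i(0)=0$. At the clock instants it applies a correction $g_i\in\R^d$, specified below, through
\begin{equation}\label{eq:jump}
\hat x_i^+=\hat x_i+E_i(w_i+g_i),\qquad w_i^+=(I-U_iE_i)(w_i+g_i).
\end{equation}
Define $\tilde x_i=\bar x_i-\hat x_i$ and $\xi_i=U_i\tilde x_i-w_i$. Substitution gives
\begin{equation}\label{eq:xi}
\dot\xi_i=\mathcal A\xi_i,\qquad \xi_i^+=\xi_i-g_i .
\end{equation}
The component $(I-Q_i)\tilde x_i$ is unaffected by \eqref{eq:jump} and decays exponentially. Also $E_iw_i^+=0$, so $Q_i\tilde x_i^+=E_i\xi_i^+$. Therefore
\begin{equation}\label{eq:enough}
\text{exponential decay of $\xi$ implies exponential decay of all $\tilde x_i$ and $w_i$.}
\end{equation}

By sending $\bar C_{di}\hat x_i+\mathcal Cw_i$, the agents obtain the residuals
\begin{equation}\label{eq:res}
r_i=\zeta_i-\sum_{j=1}^nl_{ij}(\bar C_{dj}\hat x_j+\mathcal Cw_j)=\sum_{j=1}^nl_{ij}\mathcal C\xi_j+\nu_i .
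\end{equation}
Here $\nu_i=\sum_jl_{ij}\bar C_{dj}(I-Q_j)\tilde x_j$ decays exponentially.

For $i\notin\mathcal B$ we set $g_i^u=0$. The $u$-component of $U_i$ is zero for such an agent. Hence $w_i^u$ stays zero and need not be implemented, and $\xi_i^u\equiv0$.

\subsection{Correction of the Imaginary-Axis Modes}

At the end $t_+$ of a sampling interval $I$, agent $i$ computes the least-squares fit of its residual and the corresponding misfit,
\[
f_i=\arg\min_{f\in\R^d}\int_I|r_i(s)-\mathcal Ce^{\mathcal A(s-t_+)}f|^2ds,\qquad
\mu_i=\Bigl(\int_I|r_i(s)-\mathcal Ce^{\mathcal A(s-t_+)}f_i|^2ds\Bigr)^{1/2}.
\]
Both can be written as continuous functions of $\int_Ie^{\mathcal A\T(s-t_+)}\mathcal C\T r_i\,ds$ and $\int_I|r_i|^2ds$. This takes $d+1$ integrators, which are reset at every sample. A switch inside $I$ may corrupt the fit, so we shrink it according to the misfit:
\begin{equation}\label{eq:gc}
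\varphi_i=\max\Bigl\{0,\,1-\frac{\mu_i}{\varepsilon_c|f_i|}\Bigr\}f_i,\qquad g_i^c=\gamma\varphi_i^c,\qquad \gamma=\frac1{2n\overline a}.
\end{equation}
Here $\varepsilon_c>0$, and $\varphi_i=0$ if $f_i=0$. This is the usual soft thresholding, and it is globally Lipschitz in $(f_i,\mu_i)$.

\begin{lemma}\label{lem:fit}
For every sampling interval $I$ of a solution there is a matrix $\widehat L=\diag(\vartheta_1,\dots,\vartheta_n)L'$, with $\vartheta_i\in[0,1]$ and $L'$ a Laplacian active in $I$, such that
\[
\|\varphi-(\widehat L\otimes I_d)\xi(t_+^-)\|\le C\varepsilon_c\|\xi(t_+^-)\|+C(\varepsilon_c)\sup_I\|\nu\| .
\]
If the weights are constant on $I$, then $\widehat L=L'$.
\end{lemma}

\begin{proof}
The map $r_i\mapsto(f_i,\mu_i)$ is Lipschitz on $L^2(I)$. Deleting $\nu_i$ from \eqref{eq:res} thus changes $\varphi_i$ by at most $C(\varepsilon_c)\sup_I\|\nu\|$, and we may assume that $\nu=0$.

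Since $I$ contains at most one switching instant, the Laplacian equals a constant $L'$ on one half of $I$. On that half, $r_i(s)=\mathcal Ce^{\mathcal A(s-t_+)}f_i^\circ$ with $f_i^\circ=\sum_jl'_{ij}\xi_j(t_+^-)$. Observability on that half gives $|f_i-f_i^\circ|\le C\mu_i$.

If the weights are constant on $I$, then $\mu_i=0$ and $\varphi_i=f_i^\circ$, and we take $\vartheta_i=1$. Otherwise let $\vartheta_i$ be the scalar factor in \eqref{eq:gc}, or $0$ if $f_i=0$. Then $\varphi_i-\vartheta_if_i^\circ=\vartheta_i(f_i-f_i^\circ)$. Whenever $\vartheta_i>0$, we have $\mu_i<\varepsilon_c|f_i|\le C\varepsilon_c\|\xi(t_+^-)\|$. The estimate follows.
\end{proof}

The matrices $I_n-\gamma\widehat L$ are nonnegative, their row sums are at most one, and their diagonal entries are at least $1/2\ge\beta:=\gamma\underline a$. We need the following standard estimate (cf.\ \cite{JLM,RB}).

\begin{lemma}\label{lem:prod}
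Suppose that $k$ consecutive sampling intervals are divided into $n$ consecutive groups, and that in each group the intervals with constant weights have a rooted union graph. Then the ordered product of the $k$ matrices $I_n-\gamma\widehat L$ has row sums at most $1-\beta^k$.
\end{lemma}

\begin{proof}
Let $1-\chi_i(l)$ be the $i$th row sum of the product of the first $l$ factors, and put $\chi_0(l)=1$. With $\hat a_{ij}$ the weights of the next factor,
\[
\chi_i(l+1)=(1-\gamma\hat l_{ii})\chi_i(l)+\gamma\sum_{j=0}^n\hat a_{ij}\chi_j(l).
\]
The set $\{i:\chi_i(l)\ge\beta^l\}$ contains $0$ and never loses a node. Until it contains all nodes, it gains one in each group, because an edge of the rooted union leaves it.
\end{proof}

\subsection{Elimination of the Exponentially Unstable Modes}

The contraction in Lemma~\ref{lem:prod} overcomes polynomial growth, but it may be too slow for $\mathcal A_u$. The remaining error $(\xi_i^u)_{i\in\mathcal B}$ has dimension $N=\bar hd_u$. If $N=0$, this part of the controller is omitted.

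Consensus on information matrices \cite{BC} would use of the order of $N^2$ states per agent. Instead, the agents jointly simulate $N$ solutions of the error system, as in observers that propagate a fundamental matrix \cite{Ortega}. They then remove these solutions one at a time, in the manner of the Gram--Schmidt process. Each step requires only one row of an information matrix.

Divide time into \emph{stages} of $\bar h$ blocks, of length $T_s=\bar hT_b$, and into \emph{cycles} of $N$ stages. Agent $i\in\mathcal B$ stores and sends $P_i\in\R^{d_u\times N}$, $q_i\in\R^{1\times N}$ and $p_i\in\R$. The other agents send zeros in their place. At the beginning of each cycle, the stacked matrix $P=\col(P_i)_{i\in\mathcal B}$ is set to $I_N$. At the beginning of each stage, $q_i$ and $p_i$ are set to zero. During stage $k$ of a cycle,
\begin{equation}\label{eq:elim}
\begin{aligned}
\dot P_i&=\mathcal A_uP_i, & R_i&=\sum_{j\in\mathcal B}l_{ij}\mathcal C_uP_j,\\
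\dot q_i&=-\sum_{j\in\mathcal B}l_{ij}q_j+(R_i\mathbf e_k)\T R_i,\qquad &
\dot p_i&=-\sum_{j\in\mathcal B}l_{ij}p_j+(R_i\mathbf e_k)\T r_i .
\end{aligned}
\end{equation}
Inside the stage, $g_i^u=0$. At its end,
\begin{equation}\label{eq:gu}
G_i=\frac{P_i\mathbf e_k}{|q_i\mathbf e_k|+\varepsilon_u^2},\qquad g_i^u=G_ip_i,\qquad P_i^+=P_i-G_iq_i,
\end{equation}
where $\varepsilon_u>0$.

For the analysis, fix a stage $[t',t'')$. Let $\Phi$ be the transition matrix generated by the principal submatrix of $-L(t)$ indexed by $\mathcal B$. It is nonnegative and its row sums are at most one. For signals $y=(y_j)_{j\in\mathcal B}$ and $\tilde y=(\tilde y_j)_{j\in\mathcal B}$, define the positive semidefinite forms
\[
\langle y,\tilde y\rangle_i=\sum_{j\in\mathcal B}\int_{t'}^{t''}\Phi_{ij}(t'',s)\,y_j(s)\T\tilde y_j(s)\,ds,\qquad [y]_i=\langle y,y\rangle_i^{1/2}.
\]
Note that $[y]_i\le\sqrt{T_s}\sup\|y\|$. For $v=(v_j)_{j\in\mathcal B}\in\R^N$, let $Ov$ be the residual produced by the initial error $v$:
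\[
(Ov)_j(s)=\sum_{l\in\mathcal B}l_{jl}(s)\,\mathcal C_ue^{\mathcal A_u(s-t')}v_l .
\]
The next lemma says that the residuals which reach an agent bound that agent's own error.

\begin{lemma}\label{lem:local}
There is $C_1$ such that $|e^{\mathcal A_uT_s}v_i|\le C_1[Ov]_i$ for every network in $\mathbb J$, every stage, every $v\in\R^N$ and every $i\in\mathcal B$.
\end{lemma}

\begin{proof}
Number the blocks of the stage backwards in time as $I_1,\dots,I_{\bar h}$. Let $\mathcal R_0=\{i\}$. Obtain $\mathcal R_b$ from $\mathcal R_{b-1}$ by adding every $j\in\mathcal B$ that is a neighbor of a member of $\mathcal R_{b-1}$ on some quiet interval contained in $I_b$. These sets can grow at most $\bar h-1$ times. Hence $\mathcal R_b=\mathcal R_{b-1}=:\mathcal R$ for some $b\le\bar h$.

The matrix $n\overline aI_n-L(t)$ is nonnegative. The Peano--Baker series therefore gives $\Phi_{jj}(t,s)\ge e^{-n\overline a(t-s)}$. It also gives $\Phi_{lj}(t,s)\ge\underline a\tau e^{-n\overline a(t-s)}$ if $l$ listens to $j$ on a quiet interval contained in $[s,t]$. Multiplying these bounds over the blocks, we obtain
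\begin{equation}\label{eq:phi}
\Phi_{ij}(t'',s)\ge\min\{1,\underline a\tau\}^{\bar h}e^{-n\overline aT_s},\qquad j\in\mathcal R,\ s\in I_b .
\end{equation}

Consider a quiet interval in $I_b$ with Laplacian $L'$, and let $j\in\mathcal R$. All neighbors of $j$ that belong to $\mathcal B$ lie in $\mathcal R$. On this interval, therefore, $(Ov)_j(s)=\mathcal C_ue^{\mathcal A_u(s-t')}\sum_{l\in\mathcal R}l'_{jl}v_l$. Observability of $(\mathcal A_u,\mathcal C_u)$ and \eqref{eq:phi} yield
\[
\Bigl|\sum_{l\in\mathcal R}l'_{jl}v_l\Bigr|\le C[Ov]_i,\qquad j\in\mathcal R .
\]
Sum over the quiet intervals provided by \eqref{eq:block}. The same bound then holds for the sum $\bar L$ of their Laplacians.

The principal submatrix of $\bar L$ indexed by $\mathcal R$ is the grounded Laplacian of a rooted graph, obtained by merging all nodes outside $\mathcal R$ with the leader. Its nonzero weights lie in $[\underline a,n^2\overline a]$. Such matrices form a compact set of nonsingular matrices, so their inverses are uniformly bounded. Since $i\in\mathcal R$, we get $|v_i|\le C[Ov]_i$.
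\end{proof}

\begin{lemma}\label{lem:elim}
If $\varepsilon_u$ is small enough, then for every network in $\mathbb J$ and every cycle $[t_1,t_2)$, and whatever the corrections $g^c$,
\[
\|\xi^u(t_2)\|\le\tfrac14\|\xi^u(t_1)\|+CW,\qquad \sup_{[t_1,t_2]}\|\xi^u\|\le C\bigl(\|\xi^u(t_1)\|+W\bigr),
\]
where $W=\sup_{[t_1,t_2)}(\|\xi^c\|+\|\nu\|)$.
\end{lemma}

\begin{proof}
Let $[t',t'')$ be stage $k$. Put $v^*=P(t')\mathbf e_k$ and $y^*=Ov^*$. By variation of constants in \eqref{eq:elim}, at the end of the stage
\[
q_i\mathbf e_l=\langle y^*,OP(t')\mathbf e_l\rangle_i,\qquad p_i=\langle y^*,r\rangle_i,\qquad G_i=\frac{e^{\mathcal A_uT_s}v_i^*}{[y^*]_i^2+\varepsilon_u^2}.
\]
Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality give, for every signal $y$,
\begin{equation}\label{eq:gain}
|G_i\langle y^*,y\rangle_i|\le C_1[y]_i .
\end{equation}
Define the linear map $M_k$ on $\R^N$ by
\[
(M_kv)_i=e^{\mathcal A_uT_s}v_i-G_i\langle y^*,Ov\rangle_i .
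\]
By \eqref{eq:gain}, $\|M_k\|\le C_2$ for some $C_2\ge1$ that is independent of $\varepsilon_u$ and of $v^*$. By Lemma~\ref{lem:local} again,
\begin{equation}\label{eq:kill}
|(M_kv^*)_i|=\frac{\varepsilon_u^2\,|e^{\mathcal A_uT_s}v_i^*|}{[y^*]_i^2+\varepsilon_u^2}\le C_1\varepsilon_u .
\end{equation}
The update \eqref{eq:gu} replaces $P(t')$ by $M_kP(t')$. Hence $v^*=M_{k-1}\cdots M_1\mathbf e_k$. By \eqref{eq:kill}, every column of $M_N\cdots M_1$ has norm at most $C_1C_2^N\varepsilon_u$. Thus $\|M_N\cdots M_1\|\le1/4$ if $\varepsilon_u\le(4NC_1C_2^N)^{-1}$.

Recall that $\xi_j^u=0$ outside $\mathcal B$, and that $\xi^u$ is not corrected inside a stage. By \eqref{eq:res}, the residuals of the agents in $\mathcal B$ differ from $O\xi^u(t')$ by at most $CW$. Then \eqref{eq:xi} and \eqref{eq:gain} give $\|\xi^u(t'')-M_k\xi^u(t')\|\le CW$. Composing the $N$ stages proves both estimates.
\end{proof}

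\subsection{Main Results}

Let $m_0=2d+2+\max\dim\bar x_i$, where the maximum is taken over the catalog.

\begin{theorem}\label{thm:up}
Let Assumption~\ref{as:reg} hold and take $\delta=\tau/2$. For small enough $\varepsilon_u$ and $\varepsilon_c$, the diffusive protocol \eqref{eq:obs}, \eqref{eq:jump}, \eqref{eq:gc}, \eqref{eq:elim}, \eqref{eq:gu} solves the problem on $\mathbb J$, and the errors $e_i$ decay exponentially. Its orders satisfy
\[
m_i\le m_0\quad(i\notin\mathcal B),\qquad m_i\le m_0+d_u(d_u+1)\bar h\quad(i\in\mathcal B).
\]
Here $\bar h=h$ under Assumption~\ref{as:exo}, and $\bar h=n$ otherwise.
\end{theorem}

\begin{proof}
The states of agent $i$ are $\hat x_i$, $w_i$, the $d+1$ integrators and, for $i\in\mathcal B$, the $(d_u+1)N+1$ entries of $P_i,q_i,p_i$. This gives the orders. The flows are polynomial in the states and the measurements, and the resets are continuous. Between clock instants the closed loop is a cascade of linear equations, so solutions exist for all time.

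Fix $\varepsilon_u$ as in Lemma~\ref{lem:elim}. Every quiet interval contains a sampling interval. By \eqref{eq:block} and Lemma~\ref{lem:prod}, the product of the matrices $I_n-\gamma\widehat L$ over $n$ blocks has row sums at most $1-\beta^{nT_b/\delta}$. Since $e^{\mathcal A_ct}$ grows at most polynomially, there is a common multiple $T_*$ of $nT_b$ and of the cycle length (if $N>0$) with
\[
|e^{\mathcal A_cT_*}|\,\bigl(1-\beta^{nT_b/\delta}\bigr)^{T_*/(nT_b)}\le\tfrac14 .
\]

Let $t$ be a multiple of $T_*$, and take all suprema over $[t,t+T_*]$. Put
\[
\mathcal E=\varepsilon_c\sup\|\xi\|+C(\varepsilon_c)\sup\|\nu\|,
\]
where $C(\varepsilon_c)\ge1$ is as in Lemma~\ref{lem:fit}. By that lemma, each sampling step multiplies $\xi^c$ by $(I_n-\gamma\widehat L)\otimes e^{\mathcal A_c\delta}$ and adds a term of norm at most $C\mathcal E$. The matrices $\widehat L$ depend on the solution, but the bounds on their products do not. Hence
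\[
\sup\|\xi^c\|\le C(\|\xi^c(t)\|+\mathcal E),\qquad \|\xi^c(t+T_*)\|\le\tfrac14\|\xi^c(t)\|+C\mathcal E .
\]
Applying Lemma~\ref{lem:elim} to the successive cycles, we obtain a constant $C_3>0$ with
\[
\sup\|\xi^u\|\le C(\|\xi(t)\|+\mathcal E),\qquad \|\xi^u(t+T_*)\|\le\tfrac14\|\xi^u(t)\|+C_3(\|\xi^c(t)\|+\mathcal E).
\]
For small $\varepsilon_c$, the two bounds on the suprema imply $\mathcal E\le C\varepsilon_c\|\xi(t)\|+C'(\varepsilon_c)\sup\|\nu\|$.

Let $V=\|\xi^u\|+4C_3\|\xi^c\|$. After decreasing $\varepsilon_c$ further if necessary,
\[
V(t+T_*)\le\tfrac12V(t)+C\mathcal E\le\tfrac34V(t)+C''(\varepsilon_c)\sup\|\nu\| .
\]
Since $\nu$ decays exponentially, so does $\xi$, and by \eqref{eq:enough} so does every $\tilde x_i$.

Finally, let $x_i^\circ=x_i-\Pi_i\col(\omega_i,x_0)$. Assumption~\ref{as:reg} gives
\[
\dot x_i^\circ=(A_i+B_iF_i)x_i^\circ-B_i\bar F_i\tilde x_i,\qquad e_i=D_{si}x_i^\circ .
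\]
Thus $x_i^\circ$ and $e_i$ decay exponentially. If the exosystems start at zero, then $x_i=x_i^\circ$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $0<\underline a<\overline a$, $0<\tau\le T$, a group exosystem and a finite catalog, and let Assumptions~\ref{as:reg} and~\ref{as:exo} hold. There are positive constants $c_1,c_2,c_3$ such that the following holds for every $n$ and every choice of $n$ agents from the catalog, $h$ of which are blind.
\begin{itemize}
\item[(i)] Every protocol of the form \eqref{eq:prot} that solves the problem on $\mathbb J$ has order at least $c_1h-c_2$ at half of the blind agents or more.
\item[(ii)] Some diffusive protocol solves the problem on $\mathbb J$ with order at most $c_2+c_3h$ at the blind agents and at most $c_2$ at the others.
\end{itemize}
In particular, a family of such multi-agent systems can be regulated on $\mathbb J$ by protocols of uniformly bounded order if and only if its number of blind agents is bounded.
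\end{theorem}

\begin{proof}
Part (ii) is Theorem~\ref{thm:up}. For (i) we may assume $h>0$. Let $n_{\rm t}$ be the size of the catalog, and let $\bar n$ be its largest state dimension. Choose an even $K$ with $K>\Lambda/(\alpha T)$ for every blind type. By Theorem~\ref{thm:low}, for every integer $m\ge0$, fewer than $1200K^2n_{\rm t}(m+\bar n)$ blind agents have order at most $m$. Take $c_1=(2400K^2n_{\rm t})^{-1}$ and $c_2=\max\{m_0,\bar n\}$. If $m=\lfloor c_1h-\bar n\rfloor$ is negative, there is nothing to prove. Otherwise, fewer than $h/2$ blind agents have order at most $m$.
\end{proof}

\begin{remark}
The constants have not been optimized, and $c_1$ is small. The theorem concerns the growth of the order. The gains and the time scales of our design depend on $n$, and we claim no useful bound on them or on the transients.
\end{remark}

\section{Case Studies}\label{sec:case}

\subsection{Case I: Identical Agents without Local Sensors}

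Consider the classical leader-following problem
\[
\dot x_i=Ax_i+Bu_i,\qquad \dot x_0=Ax_0,\qquad \zeta_i=\sum_{j=0}^na_{ij}(t)\,C_d(x_i-x_j),\qquad e_i=x_i-x_0,
\]
with $x_i\in\R^{n_*}$, no local measurements and no individual exosystems. Let $\alpha$ be the largest real part of an eigenvalue of $A$. Let $m^*(n)$ be the smallest value of $\max_im_i$ among the protocols \eqref{eq:prot} that solve the problem on $\mathbb J$.

\begin{corollary}\label{cor:id}
Let $(A,B)$ be stabilizable and let $(A,C_d)$ be observable. If $\alpha\le0$, then $m^*(n)$ is bounded. If $\alpha>0$, then $m^*(n)=\Theta(n)$. In the latter case, let a protocol have orders at most $m$, with $n\ge4800(m+n_*)$. Then, for some network in $\mathbb J$, it has a solution with $x_0=0$ that either escapes in finite time or satisfies
\[
\limsup_{t\to\infty}\frac1t\ln\max_i|e_i(t)|\ \ge\ \alpha-\frac{70\Lambda}{T}\sqrt{\frac{m+n_*}{n}} .
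\]
\end{corollary}

\begin{proof}
The unobservable subspace in Assumption~\ref{as:reg} is $\{x_i=x_0\}$. The assumption holds with $\Pi_i=I$, $\Gamma_i=0$ and any stabilizing $F_i$. Theorem~\ref{thm:up} applies with $\bar h=0$ if $\alpha\le0$, and with $\bar h=n$ if $\alpha>0$.

For $\alpha>0$ all agents are blind. Theorem~\ref{thm:low} with a fixed even $K>\Lambda/(\alpha T)$ gives $n<1200K^2(m^*(n)+n_*)$. For the last statement, use instead the largest even $K$ with $1200K^2(m+n_*)\le n$. It satisfies $1/K\le70\sqrt{(m+n_*)/n}$.
\end{proof}

Thus, as $n\to\infty$, protocols of order $o(n)$ cannot even lower the worst-case growth exponent by a fixed amount from its open-loop value. The effect is already present for the scalar agents $\dot x_i=\alpha x_i+u_i$, $\alpha>0$. For them, with $K$ the smallest even integer above $\Lambda/(\alpha T)$,
\[
\frac{n}{1200K^2}-1<m^*(n)\le2n+5 .
\]

\subsection{Case II: Frequently Connected Topologies}

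That recurrent instantaneous connectivity can overcome exponential instability is known in several settings \cite{Meng,CMI,KLS}. We include a version for our model, so that $\mathbb F$ and $\mathbb J$ can be compared under the same hypotheses.

\begin{corollary}\label{cor:freq}
Under Assumption~\ref{as:reg}, a diffusive protocol of order at most $m_0$ solves the problem on $\mathbb F$, for all $n$, $h$ and $0<\tau\le T$.
\end{corollary}

\begin{proof}
Omit \eqref{eq:elim} and \eqref{eq:gu}. Let every agent keep the full vector $w_i$ and use $g_i=\gamma\varphi_i$ in all components. Choose an integer $k\ge1$ with $|e^{\mathcal AT_b}|(1-\beta^n)^k\le1/4$, and take $\delta=\tau/(kn+1)$. Note that $\beta$ does not depend on $\delta$.

Each block contains a quiet interval with a rooted graph, and this interval contains $kn$ consecutive sampling intervals. By Lemma~\ref{lem:prod}, the product of the matrices $I_n-\gamma\widehat L$ over the block has row sums at most $(1-\beta^n)^k$. Apply to the whole vector $\xi$ the estimates used for $\xi^c$ in the proof of Theorem~\ref{thm:up}. For small $\varepsilon_c$ and every block $[t,t+T_b)$, they give
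\[
\|\xi(t+T_b)\|\le\tfrac12\|\xi(t)\|+C(\varepsilon_c)\sup_{[t,t+T_b]}\|\nu\| .
\]
The rest of that proof is unchanged.
\end{proof}

Unlike the design in \cite{Meng}, this one needs no threshold on the ratio of connected to disconnected time. A spanning tree that appears for one dwell time in every window keeps the order bounded. If its edges need only appear at different times in the window, the order must grow linearly with $h$.

\section{Conclusions}\label{sec:con}

We studied coordinated output regulation on directed, uniformly jointly connected networks with a dwell time and weights in a nondegenerate interval. For a finite catalog of agents satisfying Assumptions~\ref{as:reg} and~\ref{as:exo}, the minimal order of a deterministic continuous protocol is linear in the number of agents that cannot observe their own exponentially unstable modes. The lower bound comes from the topology of continuous memory updates, and a diffusive observer attains it up to a constant factor. We have not determined the best constants or their dependence on $\alpha T$, nor the minimal order for undirected or bounded-degree networks.

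\end{document}
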